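# Respecting Cohesive Majorities Forces Approval in Every Other Round of a Runoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Approval-IRV extends Instant Runoff Voting (IRV) to ballots with indifferences. Delemazure and Peters showed that it is the only elimination scoring rule that is independent of clones and respects cohesive majorities. We determine what remains of their theorem when independence of clones is dropped.

We classify all elimination scoring rules (with monotone scores and parallel-universe tie-breaking) that respect cohesive majorities. Up to scaling, each round uses either approval scores or *halving* scores. In a halving round, a voter with a single top choice gives it one point, and a voter with several top choices gives each of them half a point. Only two ballot types allow some freedom. Halving can be used with any number $m\ge3$ of remaining candidates, but never in two consecutive rounds.

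The classification implies a lower bound on welfare loss. In general metric spaces, with voters reporting indifference only between equidistant candidates, all these rules have distortion $\Omega(m^{1/3})$. Approval-IRV matches this bound. In contrast, linear-order IRV and its other standard extension, Split-IRV, have distortion $O(\log m)$.

## 1 Introduction

Instant Runoff Voting (IRV) repeatedly removes the candidate with the fewest first places until one candidate is left. If voters may put several candidates in the same rank, we must decide how to count a ballot with $t$ top choices. *Split-IRV* gives each of them $1/t$ points, while *Approval-IRV* gives each of them a full point.

Delemazure and Peters [2024] make an axiomatic case for Approval-IRV. They work with *elimination scoring rules*, in which the points that a ballot awards may depend arbitrarily on the sizes of its indifference classes. Their main theorem singles out Approval-IRV by two axioms. One is independence of clones. The other, which they introduce, is *respect for cohesive majorities*: if a majority of voters share a top choice, then each winner must be a top choice of some member of that majority.

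It is natural to ask how much the majority axiom achieves alone. On linear orders it is just the majority criterion, which is also met by rules quite unlike IRV, such as the Baldwin rule. On weak orders it does not characterize Approval-IRV either, since one can switch to split scores when three candidates remain. But this example concerns a single round near the end of the count. It does not tell us whether the earlier rounds are determined, or whether some other choice of scores would respect majorities and elect better candidates. We answer both questions.

**Prior discussion in the literature.** Split-IRV goes back to Meek [1994], and the approval approach was discussed by Janson [2016]. Elimination scoring rules for linear orders were studied by Smith [1973]. Freeman et al. [2014] and Lederer [2026] characterize IRV on linear orders as a rule that outputs rankings. Kondratev and Nesterov [2020] compare majority guarantees across voting rules for linear orders.

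The closest work is that of Delemazure and Peters [2024]. For three candidates, their proof already derives constraints from the majority axiom alone. For example, it shows that the weight of a ballot with two top choices must lie in $[0,\frac12]\cup\{1\}$ (Appendix A.2, Step 1.2). To reach larger numbers of candidates, they rely on independence of clones. Their two examples showing that the axioms are independent both use instances of what we call halving scores. They found counterexample profiles by linear programming, and our proof works with the dual of such a program.

The metric distortion of a rule is the worst-case ratio between the winner's average distance to the voters and that of the best candidate [Anshelevich et al., 2018]. For linear-order IRV, Skowron and Elkind [2017] proved bounds of $O(\log m)$ and $\Omega(\sqrt{\log m})$, and Anagnostides et al. [2022] improved the upper bound in low dimension. Delemazure and Peters observe low average distortion for Approval-IRV in Euclidean experiments, and propose its worst-case distortion as a topic for future work.

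**Our results.** Call the scores used when $m$ candidates remain *stage $m$* of the rule. In a *halving* stage, a unique top choice gets $1$ point and tied top choices get $\frac12$ each, with some freedom for two ballot types (Definition 3.1). As in the work of Delemazure and Peters, scores are monotone and all ways of breaking ties are considered.

**Theorem 3.4.** *An elimination scoring rule respects cohesive majorities if and only if, up to rescaling stages, stage 2 is approval, every stage $m\ge3$ is approval or halving, and no two consecutive stages are halving.*

Thus the majority axiom forces approval scores in at least every other round. It permits exceptions for arbitrarily large $m$, but these have a rigid form. It also forces the rule to agree with IRV on linear orders, which yields two further characterizations of Approval-IRV (Corollary 3.5).

We then show that the remaining freedom does not improve the order of the distortion. Our model allows any metric space, and voters may report indifference only between equidistant candidates.

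**Theorem 4.1.** *Every elimination scoring rule that respects cohesive majorities has distortion at least $\frac14m^{1/3}-1$.*

**Theorem 4.2.** *Approval-IRV has distortion at most $13m^{1/3}+17$.*

So within this class, the majority axiom alone rules out the logarithmic guarantee of IRV (Table 1).

| | Respects cohesive majorities | Distortion |
|---|---|---|
| Split-IRV | no | $O(\log m)$ |
| Approval-IRV | yes | $\Theta(m^{1/3})$ |
| Any rule of Theorem 3.4 | yes | $\Omega(m^{1/3})$ |

*Table 1. Comparison of elimination scoring rules. The first row follows from earlier work.*

## 2 Preliminaries

There is a set $C$ of $m$ candidates and a set of $n$ voters. Both numbers may vary.

*Weak orders.* A weak order $R$ is an ordered partition $C_1\succ\dots\succ C_r$ of $C$ into indifference classes. It ranks the members of $C_1$ *top*. Its *order type* is $\tau=(|C_1|,\dots,|C_r|)$, and we write $\tau(1)=|C_1|$ and $|\tau|=r$. It is *linear* if all classes are singletons. In an expression like $\{a,x\}\succ d\succ\cdots$, the dots stand for the unlisted candidates in an arbitrary strict order. A *profile* $P$ lists a weak order for each voter. We write $R-a$ and $P-a$ for the result of deleting candidate $a$.

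*Scoring systems.* A scoring system assigns to each order type $\tau$ a real vector $s(\tau)=(s_1,\dots,s_{|\tau|})$ with $s_1\ge\dots\ge s_{|\tau|}=0$. A ballot of type $\tau$ gives $s_j$ points to each member of its $j$th class. In particular, a completely indifferent ballot gives no points. We call $s_1$ the *weight* of $\tau$.

*Stage $m$* is the restriction of $s$ to order types on $m$ candidates. It is an *approval stage* if $s(\tau)=(1,0,\dots,0)$ whenever $|\tau|\ge2$.

*Voting rules.* The elimination scoring rule $f$ of a scoring system repeatedly deletes a candidate with the lowest total score, recomputing scores after each deletion. The set $f(P)$ contains every candidate who survives under some way of breaking ties. Multiplying a stage by a positive constant, which we call *rescaling* it, does not change $f$. Approval-IRV uses approval in every stage. Split-IRV uses $s(\tau)=(1/\tau(1),0,\dots,0)$ for $|\tau|\ge2$.

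*Cohesive majorities.* A rule *respects cohesive majorities* if, whenever a set of more than $n/2$ voters all rank some common candidate top, every winner is ranked top by some voter in that set.

Say that $a$ *excludes* $d$ if more than $n/2$ voters rank $a$ top and do not rank $d$ top. The axiom says precisely that no winner is excluded. If $a$ excludes $d$, then this stays true when other candidates are deleted.

## 3 Respecting cohesive majorities without independence of clones

We first construct a family of rules that satisfy the axiom, and then show that there are no others.

### 3.1 Halving stages

**Definition 3.1.** For $m\ge3$, stage $m$ is a *halving stage* if $s(\tau)=(u(\tau),0,\dots,0)$ for all $\tau$ with $|\tau|\ge2$, where

$$
\begin{aligned}
u(\tau)&=1 &&\text{if }\tau(1)=1\text{ and }|\tau|\ge3,\\
u(\tau)&=\tfrac12 &&\text{if }2\le\tau(1)\le m-2,\\
u(\tau)&\in[\tfrac12,1] &&\text{if }\tau=(1,m-1),\\
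u(\tau)&\in[0,\tfrac12] &&\text{if }\tau=(m-1,1).
\end{aligned}
$$

A halving stage always changes the rule. Take candidates $a,b,c_1,\dots,c_{m-2}$. Let three voters report $\{a,b\}\succ\cdots$, let one report $b\succ a\succ\cdots$, and for each $j$ let two report $c_j\succ a\succ\cdots$. Approval-IRV eliminates all the $c_j$ and then elects $a$. If stage $m$ is halving, then $a$ has at most $\frac32$ points, $b$ has one point more, and each $c_j$ has $2$. So $a$ is eliminated first.

To relate halving stages to majorities, fix distinct candidates $a,b,d$. Think of $a$ as being eliminated now, $b$ as being eliminated next, and $d$ as the winner. For a weak order $R$ on $C$, we use the following notation:

- $S_R(c)$ is the score that $R$ gives to $c$ in stage $m$.
- $S'_R(c)$ is the score that $R-a$ gives to $c$ in stage $m-1$.
- $e(R)=1$ if $R$ ranks $a$ top and does not rank $d$ top, and $e(R)=-1$ otherwise.

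We write $S(c)$ and $S'(c)$ for totals over a profile. Note that $a$ excludes $d$ if and only if the total of $e$ is positive.

**Lemma 3.2.** *Let $m\ge3$ and let stage $m-1$ be approval. Then stage $m$ is halving if and only if every weak order $R$ satisfies*

$$
e(R)+2\big(S_R(b)-S_R(a)\big)+\big(S'_R(d)-S'_R(b)\big)\le0. \tag{1}
$$

*Proof.* Write $\delta=S'_R(d)-S'_R(b)\in\{-1,0,1\}$. Let $\tau$ be the type of $R$ and $u$ its weight.

Suppose that stage $m$ is halving. If $e(R)=1$, there are four cases.

- If $b$ is top, then $S_R(b)=S_R(a)$ and $\delta=-1$.
- If $b$ is not top and $\tau(1)\ge2$, then $\tau(1)\le m-2$, so $u=\frac12$. Also $\delta=0$.
- If $a$ is alone on top and $|\tau|\ge3$, then $u=1$ and $\delta\le1$.
- If $a$ is alone on top and $|\tau|=2$, then $u\ge\frac12$ and $\delta=0$.

In each case (1) holds.

If $e(R)=-1$, then (1) is clear unless $S_R(b)>S_R(a)$. In that case $b$ is top and $a$ is not. If $d$ is also top, then $u\le\frac12$ and $\delta=0$. Otherwise $u\le1$ and $\delta=-1$. Again (1) holds.

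Conversely, suppose that (1) always holds. Let $\tau$ be a type with $|\tau|\ge2$ and scores $(u,s_2,\dots)$. We apply (1) to the following ballots of type $\tau$. The first row shows that only top candidates receive points, which the other rows use.

| Condition on $\tau$ | Ballot | Left side of (1) | Conclusion |
|---|---|---|---|
| at least three classes | $d\in C_1$, $b\in C_2$, $a$ in last class | $-1+2s_2+1$ | $s_2=0$ |
| $\tau(1)=1$ | $b\in C_1$, $a$ in last class | $-1+2u-1$ | $u\le1$ |
| $\tau(1)=1$, at least three classes | $a\in C_1$, $d\in C_2$, $b$ in last class | $1-2u+1$ | $u\ge1$ |
| $\tau=(1,m-1)$ | $a\in C_1$ | $1-2u$ | $u\ge\frac12$ |
| $\tau(1)\ge2$ | $b,d\in C_1$, $a$ in last class | $-1+2u$ | $u\le\frac12$ |
| $2\le\tau(1)\le m-2$ | $a\in C_1$ and $b,d\notin C_1$ | $1-2u$ | $u\ge\frac12$ |

These are the conditions of Definition 3.1. ∎

**Proposition 3.3.** *If stage 2 is approval, every stage $m\ge3$ is approval or halving, and no two consecutive stages are halving, then the rule respects cohesive majorities.*

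*Proof.* Suppose that $d$ wins although $a$ excludes $d$. Fix an elimination order in which $d$ wins, and consider the round in which $a$ is eliminated, with $m$ candidates remaining. At this point $a$ still excludes $d$.

If stage $m$ is approval, then $a$ has a strictly higher score than $d$, a contradiction.

Otherwise stage $m$ is halving, so $m\ge3$ and stage $m-1$ is approval. Let $b\ne d$ be the next candidate to be eliminated, and sum (1) over the voters. The total of $e$ is positive, $S(b)\ge S(a)$, and $S'(d)\ge S'(b)$. So the sum is positive, contradicting Lemma 3.2. ∎

In words, a halving round can eliminate a candidate who excludes $d$. But when it does, $d$ becomes the unique approval loser, and the next round removes $d$.

### 3.2 Characterization

**Theorem 3.4.** *An elimination scoring rule respects cohesive majorities if and only if, up to rescaling stages, stage 2 is approval, every stage $m\ge3$ is approval or halving, and no two consecutive stages are halving.*

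*Proof sketch.* Proposition 3.3 gives one direction. For the other, we use induction on $m$.

The main step constructs a block of voters that preserves the exclusion of $d$ by $a$, keeps $a$ lowest in the first round, and has no effect on the second round. In all later rounds, the block strictly favors $d$. By adding many copies of it, we turn any profile in which $d$ survives two rounds, starting with the elimination of $a$, into one in which $d$ wins.

The axiom therefore becomes a linear condition on two consecutive stages. Farkas' lemma yields an inequality that each individual ballot must satisfy. Six ballots then show that its coefficients have only two possible forms. One form forces approval scores, and the other is (1). The full proof is in Appendix A. ∎

The theorem explains why Split-IRV fails the axiom starting at four candidates. Its stages 3 and 4 are both halving, so either one could be used, but not both.

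For the next result, recall that a rule is *indifference monotonic* if a winner $c$ remains a winner when some voters who rank $c$ in a singleton class merge it into the class just above. Delemazure and Peters [2024, Theorem 4.3] prove that Approval-IRV is the only indifference monotonic elimination scoring rule that agrees with IRV on linear orders.

**Corollary 3.5.** *Let $f$ be an elimination scoring rule that respects cohesive majorities. Then $f$ agrees with IRV on profiles of linear orders. Moreover, $f$ is Approval-IRV if either*

*(a) $f$ is indifference monotonic, or*

*(b) the weight of each type $\tau$ with $|\tau|\ge2$ depends only on $\tau(1)$, and in particular not on $m$.*

*Proof.* Both kinds of stage give plurality scores to linear orders. This proves the first claim, and (a) follows from the theorem just quoted.

For (b), let $g(t)$ be the weight of a ballot with $t$ top choices. If $g(2)\ne g(1)$, then neither stage 3 nor stage 4 is approval up to rescaling, contradicting Theorem 3.4. So $g(2)=g(1)$, and no stage is halving. ∎

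**Remark 3.6.** One might hope to remove the halving stages by requiring the stronger axiom of generalized proportionality for solid coalitions [Aziz and Lee, 2020]. For one seat, it says that if a majority weakly prefers every member of a nonempty set $T$ to every non-member, then $d$ cannot win when this majority strictly prefers all of $T$ to $d$. For elimination scoring rules, the two axioms are equivalent. Indeed, if such a $d$ wins, then in the round where the last member of $T$ is eliminated, that candidate excludes $d$. This violates respect for cohesive majorities on the remaining profile.

## 4 Metric distortion

We now place voters and candidates in a metric space, allowing several of them to share a point. A profile is *consistent* with the placement if $x\succcurlyeq_i y$ implies $\operatorname{dist}(i,x)\le\operatorname{dist}(i,y)$. Thus a voter may break true ties, but may not report false ones. Some restriction of this kind is needed, since otherwise all voters could report complete indifference.

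Let $\operatorname{cost}(c)$ be the average distance from the voters to $c$. The *distortion* of a rule on $m$ candidates is the least $\Delta$ such that $\operatorname{cost}(w)\le\Delta\cdot\operatorname{cost}(o)$ for all placements, all consistent profiles, all winners $w$, and all candidates $o$.

Split-IRV can be computed by replacing each voter with equally many copies, distributed uniformly over the linear refinements of her ballot, and running IRV [Meek, 1994; Delemazure and Peters, 2024]. The refinements remain consistent. Since linear-order IRV has distortion $O(\log m)$ [Skowron and Elkind, 2017], so does Split-IRV.

### 4.1 Lower bound

As in the lower bound of Skowron and Elkind, the count will push most voters away from the center of a tree. What is new is that a small group of distant voters can use indifferences to protect many candidates at once.

**Theorem 4.1.** *Every elimination scoring rule that respects cohesive majorities has distortion at least $\frac14m^{1/3}-1$. This holds however ties in the count are broken.*

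*Proof.* By Theorem 3.4, we may assume that every stage is approval or halving. Put $L=\lfloor(m/6)^{1/3}\rfloor-1$. If $L<1$, the claimed bound is negative, so assume $L\ge1$. Put $k=6L(L+2)$.

*The instance.* Take $k$ paths, or *legs*, joined at a center. On leg $i$, place a candidate $c_{i,j}$ at distance $j$ from the center, for $j=1,\dots,L+1$. The candidates with index $j$ form *layer* $j$. This uses $k(L+1)<6(L+1)^3\le m$ candidates. Place all remaining candidates at the center, and let $o$ be one of them. Place one *near* voter at each point $c_{i,1}$.

Divide the legs into two halves $H_1,H_2$. For each $j\in\{1,\dots,L\}$ and $h\in\{1,2\}$, add three *far* voters. They are at distance $L+1$ from the candidates in

$$
A_{j,h}=\{c_{i,\ell}: i\in H_h,\ \ell>j\},
$$

and at distance $L+2$ from all other occupied points of the tree. Distinct far voters are at distance $1$ from each other. Distinct occupied points of the tree are at distance between $1$ and $2L+2$, so the triangle inequality holds. Each voter reports the weak order induced by her distances.

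*The count.* As long as layer $L+1$ is intact, the top class of a far voter is what remains of her set $A_{j,h}$. It contains at least two remaining candidates and omits at least two. Hence, in each such round, all far ballots have the same weight $\omega\in\{\frac12,1\}$. A candidate in layer $\ell$ receives $3\omega(\ell-1)$ points from them. A near voter with a unique top choice gives it between $\frac12$ and $1$ points.

At the start, the central candidates have score $0$ and all others have positive score. This stays true until all central candidates have been eliminated.

Now suppose that, for some $j\le L$, the remaining candidates are a nonempty part of layer $j$ together with all later layers. The near voter on leg $i$ has unique top choice $c_{i,j}$ if that candidate remains. Otherwise her unique top choice is $c_{i,j+1}$, which is at distance $j$ from her, while the remaining candidates on other legs are at distance at least $j+1$.

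So each remaining candidate in layer $j$ has score at most $3\omega(j-1)+1<3\omega j$, and each candidate in a later layer has score at least $3\omega j$. The next eliminated candidate is therefore in layer $j$. By induction, every winner is in layer $L+1$.

*The costs.* A winner is at distance at least $L$ from each near voter, so its total distance to the voters is at least $kL$. The total distance of $o$ is $k+6L(L+2)=2k$. The ratio is at least $L/2\ge\frac12(m/6)^{1/3}-1\ge\frac14m^{1/3}-1$. ∎

In this instance, the far voters make up only a fraction $1/(L+3)=O(m^{-1/3})$ of the electorate.

### 4.2 Upper bound

We follow Skowron and Elkind in tracking how the support of voters close to the optimum moves outward. The exponent $\frac13$ comes from an additional observation: each step outward raises the lowest approval score, and this score can never exceed that of the eventual winner.

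**Theorem 4.2.** *Approval-IRV has distortion at most $13m^{1/3}+17$.*

*Proof.* Fix an elimination order with winner $w$, and a candidate $o$. By scaling the metric, it suffices to show that $\operatorname{cost}(o)\le1$ implies $\operatorname{cost}(w)\le13m^{1/3}+17$. Let $D=\operatorname{dist}(o,w)$. Since $\operatorname{cost}(w)\le D+1$, we may assume $D\ge16$.

A voter *approves* her top choices among the remaining candidates. The *share* of a candidate is the fraction of voters who approve it. Here we also count voters who are indifferent between all remaining candidates, which does not affect the eliminations. A voter approves a candidate until it is eliminated once she has started to do so. Hence the lowest share never decreases from one round to the next.

For $0\le r<D$, let $t(r)$ be the round in which the last candidate within distance $r$ of $o$ is eliminated. Let $\theta(r)$ be the lowest share in that round. Both functions are nondecreasing. In round $t(r)$, some candidate within distance $r$ of $o$ is still present. So by consistency and the triangle inequality,

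$$
\text{if $i$ approves $c$ in round $t(r)$, then }\operatorname{dist}(o,c)\le r+2\operatorname{dist}(i,o). \tag{2}
$$

In round $t(D/2)$, every voter who approves $w$ is therefore at distance at least $D/4$ from $o$. By Markov's inequality,

$$
\theta(D/2)\le4/D\le\tfrac14. \tag{3}
$$

Call a voter *near* if she is within distance $2$ of $o$. At least half of the voters are near. Let $J=\lfloor D/8\rfloor-1\ge1$, so that $4J+4\le D/2$. For $j=1,\dots,J$, let $X_j$ be the set of candidates $c$ that are present in round $t(4j)$ and satisfy $4j<\operatorname{dist}(o,c)\le4j+4$.

In round $t(4j)$, exactly one candidate within distance $4j$ of $o$ remains, and its share is at most $\frac14$ by (3). By (2), each near voter who does not approve this candidate approves a member of $X_j$. So $X_j$ is nonempty, and some $c\in X_j$ is approved by at least $n/(4|X_j|)$ near voters.

In round $t(4j-4)$, this candidate $c$ had share at least $\theta(4j-4)$, and by (2) no near voter approved it. It is eliminated no later than round $t(4j+4)$, so its share never exceeds $\theta(4j+4)$. Therefore

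$$
\theta(4j+4)-\theta(4j-4)\ge\frac1{4|X_j|}.
$$

The sets $X_j$ are disjoint. Summing over $j$, and using the Cauchy–Schwarz inequality and (3), we get

$$
\frac{J^2}{4m}\le\sum_{j=1}^J\frac1{4|X_j|}\le\theta(4J)+\theta(4J+4)\le\frac8D\le\frac1J .
$$

Thus $J\le(4m)^{1/3}$, and $D<8(J+2)\le13m^{1/3}+16$. ∎

**Remark 4.3.** Theorem 4.1 needs the restriction to elimination scoring rules. Consider the following rule. If some candidate is ranked top by a majority, elect one such candidate $a$. No candidate excludes $a$, and since a majority weakly prefers $a$ to any $o$, we have $\operatorname{cost}(a)\le3\operatorname{cost}(o)$ [Anshelevich et al., 2018]. Otherwise no candidate is excluded at all. We then break the indifferences and apply the rule of Gkatzelis et al. [2020], which has distortion $3$ on linear orders. The combined rule respects cohesive majorities and has distortion at most $3$.

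## 5 Conclusion and Future Work

Among elimination scoring rules, respect for cohesive majorities comes close to determining Approval-IRV. Independence of clones is needed only to rule out halving rounds, which can make up at most every second round. The majority axiom also has a cost: the best distortion of an elimination scoring rule that satisfies it is $\Theta(m^{1/3})$.

Our lower bound uses a metric with many branches, and ballots with large indifference classes. It therefore does not conflict with the good average performance of Approval-IRV in low-dimensional experiments. It would be interesting to determine the distortion when the number of candidates per rank is bounded. We have also not shown that rules with halving stages attain the upper bound of Theorem 4.2. Finally, one could guarantee influence only to cohesive supermajorities, and ask for which thresholds this is compatible with logarithmic distortion for an extension of IRV.

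## A Delayed Proof of Theorem 3.4

Let $f$ be an elimination scoring rule that respects cohesive majorities. We show by induction on $m$ that its stages have the required form.

The type $(1,1)$ has positive weight, since otherwise both candidates would win in a profile with a single voter $a\succ d$. So stage 2 is approval after rescaling.

Let $m\ge3$, and suppose that stages $2,\dots,m-1$ have been rescaled so that each is approval or halving. In these stages, only top candidates receive points, no weight exceeds $1$, and linear orders have weight $1$. We must show that, after rescaling, either stage $m$ is approval, or stage $m$ is halving and stage $m-1$ is approval.

Fix distinct $a,d\in C$ and let $B=C\setminus\{a,d\}$. We use the notation $S,S',e$ of Section 3.1. We name four weights in stage $m$:

- $\lambda$ is the weight of the linear type, and $\beta$ is the weight of $(m-1,1)$.
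- For $m\ge4$, $p$ is the weight of $(2,1,\dots,1)$, and $p'$ is the weight of $(m-2,1,1)$.

We do not yet know that stage $m$ gives points only to top candidates. We will use only that its scores are nonnegative and vanish on the last class.

**Step 1. We have $\lambda>0$ and $\lambda\ge\beta$.**

If $\lambda=0$, then in a profile with a single linear order the top candidate can be eliminated first, which violates the axiom.

If $\beta>\lambda$, take $q+1$ linear orders with $a$ first, and $q$ ballots $(C\setminus\{a\})\succ a$. Then $a$ excludes every other candidate. But $a$ has score $(q+1)\lambda$, and every other candidate has score at least $q\beta$. For large $q$, candidate $a$ is eliminated first, a contradiction.

**Step 2. If $m\ge4$, then $p\le p'$.**

For $m=4$ the two types coincide. So let $m\ge5$ and suppose that $p>p'$. For $x\in B$, define

$$
U_x:\ (C\setminus\{x,d\})\succ d\succ x,\qquad\qquad V_x:\ \{x,d\}\succ\cdots\succ a .
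$$

Take $q$ copies of each of these ballots, and one further ballot $a\succ d\succ\cdots$. Then $a$ excludes $d$. The score of $a$ is $q|B|p'+\lambda$, and every other candidate has score at least $q|B|p'+q(p-p')$. So for large $q$, candidate $a$ is eliminated first.

We claim that $d$ has a highest score in every later round in which it is present. Then $d$ is a winner, which is a contradiction.

Let the remaining candidates be $B'\cup\{d\}$, where $\emptyset\ne B'\subseteq B$. The further ballot only helps $d$, so it suffices to consider one copy of each pair $U_x,V_x$.

Suppose first that the current stage is approval. Each pair gives one point to every remaining candidate. The only exception is when $B'=\{x\}$, in which case the pair for $x$ gives a point only to $d$. The claim follows.

Suppose instead that the stage is halving, so $|B'|\ge2$. Let $v\le\frac12$ be the weight of $(|B'|,1)$.

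- If $x\notin B'$, the pair gives $1$ to $d$ and $v$ to each member of $B'$. So $d$ gains $1-v$ on each of them.
- If $x\in B'$ and $|B'|\ge3$, both ballots have weight $\frac12$. The pair gives $\frac12$ to every remaining candidate.
- If $|B'|=2$, the two pairs with $x\in B'$ together give $2v$ to $d$ and $1+v$ to each member of $B'$. So $d$ loses $1-v$. Since $|B|\ge3$, there is some $x\notin B'$, whose pair makes up this loss.

This proves the claim.

**Step 3. There is no profile in which $a$ excludes $d$, $S(c)\ge S(a)$ for all $c$, and $S'(d)\ge S'(b)$ for some $b\in B$.**

Suppose that $P$ is such a profile, with $n$ voters. If $m=3$, we can eliminate $a$ and then $b$, so $d$ wins, a contradiction.

For $m\ge4$, let $G$ be the profile with two ballots $Y_x,Z_x$ for each $x\in C\setminus\{a\}$:

$$
\begin{aligned}
Y_x&:\ \{a,x\}\succ d\succ\cdots, & Z_x&:\ (C\setminus\{a,x\})\succ x\succ a &&\text{for }x\in B,\\
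Y_d&:\ d\succ\cdots\succ a, & Z_d&:\ (C\setminus\{d\})\succ d .
\end{aligned}
$$

It has the following three properties.

*(i) The total of $e$ is zero.* Each pair contains exactly one ballot with $e=1$.

*(ii) Candidate $a$ has a lowest score.* For $x\in B$, the pair gives $p$ to $a$, at least $p$ to $x$, and at least $p'\ge p$ to everyone else. The pair for $d$ gives $\beta$ to $a$, at least $\beta$ to each member of $B$, and $\lambda\ge\beta$ to $d$.

*(iii) In $G-a$, all candidates are tied. If any further members of $B$ are deleted, then $d$ leads every other remaining candidate by at least $1$.* To see this, let $C'$ be the set of remaining candidates, where $d\in C'\subseteq C\setminus\{a\}$ and $|C'|\ge2$. Let $v$ be the weight of $(|C'|-1,1)$. For $x\in C'$, the ballot $Y_x$ is now linear with $x$ first, and $Z_x$ is $(C'\setminus\{x\})\succ x$. This pair gives $1$ to $x$ and $v$ to everyone else. So these pairs together give each candidate the same score. For $x\in B\setminus C'$, the ballot $Y_x$ gives $1$ to $d$, and $Z_x$ is completely indifferent.

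Now add $n+1$ copies of $G$ to $P$. By (i), $a$ still excludes $d$. By (ii), $a$ can be eliminated first. By (iii), we still have $S'(d)\ge S'(b)$, so some member of $B$ can be eliminated second.

From then on, the copies of $G$ give $d$ a lead of at least $n+1$, while the voters of $P$ give any candidate at most $n$ points. So $d$ wins, a contradiction.

**Step 4. Fix $b\in B$. There are numbers $\alpha_c\ge0$ for $c\ne a$, and $\gamma\ge0$, such that every weak order $R$ satisfies**

$$
e(R)+\sum_{c\ne a}\alpha_c\big(S_R(c)-S_R(a)\big)+\gamma\big(S'_R(d)-S'_R(b)\big)\le0. \tag{4}
$$

Suppose not. By Farkas' lemma, there are real numbers $z_R\ge0$ with

$$
\sum_R z_R\,e(R)>0,\qquad
\sum_R z_R\big(S_R(c)-S_R(a)\big)\ge0\ \text{ for all }c\ne a,\qquad
\sum_R z_R\big(S'_R(d)-S'_R(b)\big)\ge0 .
$$

Consider the profile that has, for each $c\ne a$, one linear order with $c$ first and $a$ last, and also a second copy of the order with $d$ first. In this profile, $S(c)-S(a)\ge\lambda>0$ for all $c\ne a$, and $S'(d)-S'(b)=1$.

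Adding a small positive multiple of this profile to $z$ makes all the displayed inequalities strict. We may then replace $z$ by a nearby nonnegative rational vector and clear denominators. The result is a profile that contradicts Step 3.

**Step 5. Determining stage $m$.**

Let $A=\sum_{c\ne a}\alpha_c$. Let $v$ be the weight of $(m-2,1)$ in stage $m-1$. Thus $v=1$ if that stage is approval, and $v\le\frac12$ if it is halving. Applying (4) to four ballots gives

$$
\begin{aligned}
(C\setminus\{a\})\succ a:&& A\beta&\le1, && (5)\\
a\succ d\succ\cdots:&& A\lambda&\ge1+\gamma, && (6)\\
d\succ\cdots\succ a:&& \alpha_d\lambda+\gamma&\le1, && (7)\\
(C\setminus\{d\})\succ d:&& \alpha_d\beta+\gamma v&\ge1. && (8)
\end{aligned}
$$

*Case 1: $\gamma=0$.* By (5) and (8), we have $\beta>0$, $\alpha_d=1/\beta$, and $\alpha_c=0$ for all $c\in B$. Rescale stage $m$ so that $\beta=1$. Then (4) reads

$$
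e(R)+S_R(d)-S_R(a)\le0 .
$$

Take any type with at least two classes, and scores $(s_1,s_2,\dots)$. Placing $a$ in the first class and $d$ in the second gives $s_1-s_2\ge1$. Placing $d$ in the first class and $a$ in the last gives $s_1\le1$. So $s_1=1$ and $s_2=0$, and stage $m$ is approval.

*Case 2: $\gamma>0$.* By (5) and (6), we have $\lambda>\beta$. Subtracting (8) from (7) gives

$$
\alpha_d(\lambda-\beta)+\gamma(1-v)\le0 .
$$

Hence $\alpha_d=0$ and $v=1$, so stage $m-1$ is approval. Now (7) and (8) give $\gamma=1$.

We next show that $\alpha_c=0$ for all $c\in B\setminus\{b\}$. There is nothing to show if $m=3$. For $m\ge4$, applying (4) to the ballot $(C\setminus\{b,d\})\succ d\succ b$ gives $1-\alpha_bp'\le0$, so $p'>0$. Applying (4) to $(C\setminus\{a,b\})\succ b\succ a$ gives

$$
-1+p'\sum_{c\in B\setminus\{b\}}\alpha_c+1\le0,
$$

so these coefficients vanish.

Thus $\alpha_b=A$, which is positive by (6). Multiplying stage $m$ by $\alpha_b/2$ turns (4) into (1). By Lemma 3.2, stage $m$ is halving.

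This completes the induction and the proof of Theorem 3.4. ∎
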